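# The price of exploiting sparsity for the min $k$-partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard semidefinite relaxation of the minimum $k$-partition problem has one matrix constraint of order $n$. Wang and Hijazi split it along the cliques of a chordal extension and observed only a small loss in the bound. We show that the worst-case loss is unbounded, and that no other polynomial-size decomposition into small blocks avoids it. For fixed $k\ge3$ and $\varepsilon>0$, we construct chordal graphs with $n$ vertices, $O(n)$ edges and cliques of size at most $n^\varepsilon$. Take any semidefinite relaxation on these graphs that is independent of the weights, has polynomial size, and has blocks of order at most $n^{1-\varepsilon}$. For some nonnegative weights it certifies a vanishing fraction of the optimum, while the standard relaxation certifies a fraction $1-\varepsilon$. With blocks of this order, matching the standard bound for all nonnegative weights requires size $2^{n^{\Omega(1)}}$.

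## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and edge weights $w$. The minimum $k$-partition (M$k$P) problem asks for a colouring of $V$ with $k$ colours whose monochromatic edges have the least total weight. Its integer linear formulations go back to Chopra and Rao [6]. Its semidefinite relaxation is due to Frieze and Jerrum [13], and Eisenblätter [9] studied it in the minimization setting.

Wang and Hijazi [25] proved that the linear and semidefinite integer formulations remain exact when their constraints are imposed only inside the maximal cliques of a chordal extension of $G$. In their experiments the decomposed semidefinite relaxation was solved much faster than the dense one, and the two bounds differed by less than one percent. For $k=2$ the bounds are always equal. One may therefore hope that for $k\ge3$ the difference can be controlled, perhaps after enlarging the cliques or adding valid inequalities and auxiliary variables.

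**Contributions:** We show that this is impossible in the worst case. Our lower bounds hold for fixed $k\ge3$ and for every semidefinite relaxation chosen before the weights are known. They are attained on chordal graphs with linearly many edges and cliques of size at most $n^\varepsilon$.

- A relaxation of polynomial size that stays within any constant factor of the dense bound, for all nonnegative weights, needs a block of order greater than $n^{1-\varepsilon}$. The dense bound is nearly exact on the hard instances (Theorem 1).
- A relaxation that loses nothing needs such a block or size $2^{n^{\Omega(1)}}$ (Theorem 2).

The exponent of the block order is best possible, since order $n$ suffices.

**Outline:** Section 2 presents the relaxations and earlier work. Section 3 contains the construction and the proofs. Section 4 gives a six-vertex example, and Section 5 lists open questions.

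**Notation:** We write $[m]=\{1,\dots,m\}$, $\triangle$ for symmetric difference and $\mathbf J$ for the all-one matrix. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. Expectations over finite sets are uniform unless another law is specified.

## 2 Literature Review

### 2.1 Relaxations of M$k$P

The *partition vector* of a colouring $V\to[k]$ is the incidence vector $x\in\{0,1\}^E$ of its monochromatic edges. Let $\mathrm{OPT}(w)$ be the minimum of $w^Tx$ over partition vectors, and let $\mathrm{SDP}(w)$ be the value of Model 1.

> **Model 1. The dense relaxation**
>
> minimize $\sum_{uv\in E}w_{uv}Y_{uv}$
>
> s.t. $Y-\mathbf J/k\succeq0$, and $Y_{uu}=1$, $Y_{uv}\ge0$ for all $u,v\in V$.

The continuous relaxation of the clique-based semidefinite formulation of [25] has variables only on the diagonal and on the edges of a chordal extension $(V,F)$.

> **Model 2. The clique-based relaxation**
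>
> minimize $\sum_{uv\in E}w_{uv}Y_{uv}$
>
> s.t. $Y_C-\mathbf J/k\succeq0$ for every maximal clique $C$ of $(V,F)$,
>
> $Y_{uu}=1$ for $u\in V$, and $Y_{uv}\ge0$ for $uv\in F$.

In general, a *semidefinite relaxation* for $G$ is a set
$$Q=\{x\in\mathbb R^E:\ \exists x'\text{ with }(x,x')\in\mathcal A\text{ and }\Phi_b(x,x')\succeq0\ \ (b=1,\dots,N)\}$$
that contains all partition vectors. Here $\mathcal A$ is an affine subspace, and $\Phi_b$ is an affine map into the symmetric matrices of order $r_b$. The *size* is $\sum_br_b$ and the *block order* is $\max_br_b$. A linear inequality is a block of order one. Equations and auxiliary variables are not counted, and the coefficients are arbitrary reals. We put $\mathrm{val}_Q(w)=\inf_{x\in Q}w^Tx$.

### 2.2 Terminology

Functions on $\{\pm1\}^M$ are identified with multilinear polynomials, and $\chi_T$ is the product of the variables in $T$.

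A *pseudo-expectation of level $j$* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2j$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le j$.

We call $D:\{\pm1\}^M\to\mathbb R$ *$(t,d)$-positive* if, for every $I\subseteq[M]$ with $|I|\le t$,
$$\mathbb E[Dp^2]\ge0\qquad\text{for all }p\in\operatorname{span}\{\chi_T:|T\setminus I|\le d\}.$$
Thus $p$ may depend arbitrarily on $t$ variables and has degree at most $d$ in the others.

### 2.3 Chordal graphs and lower bounds

Grone et al. [16] showed that a partial matrix on a chordal pattern has a positive semidefinite completion if its clique submatrices are positive semidefinite. For $k=2$ the inequalities $Y_{uv}\ge0$ are redundant, so Models 1 and 2 agree. Drew and Johnson [8] showed that the analogous statement for doubly nonnegative matrices holds only on block-clique graphs. This explains why Model 2 can be weaker, but it does not address other decompositions.

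Lee, Raghavendra and Steurer [20] proved the first superpolynomial lower bounds for general semidefinite relaxations of explicit problems. Kothari and Lin [17] and Pelleriti and Pokutta [22] recently obtained nearly exponential and exponential bounds. Faenza, Muñoz and Pokutta [10] give bounds in terms of treewidth. These results concern instances on which all small semidefinite programs fail.

The results closest to ours restrict the block order. Linear programs of polynomial size cannot match the semidefinite bound for max-cut [4,18]. Fawzi and Parrilo [11] treat exact formulations of the cut polytope with blocks of constant order. Song and Parrilo [23] show that the positive semidefinite cone of order $n$ cannot be approximated with polynomially many blocks of order $o(n/\log^2n)$.

Our setting differs from these in three ways.

1. The benchmark is itself a small semidefinite program.
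2. The objective sees only $O(n)$ matrix entries, on a pattern where the positive semidefinite cone decomposes exactly. Hence the bound of [23] does not apply.
3. We need a multiplicative gap with nonnegative weights, so the objective cannot be shifted by a constant.

Borrowed proof ideas are credited where they are used.

## 3 Main results

Fix $k\ge3$ and $0<\varepsilon\le1/2$, and put $d=\lceil7/\varepsilon\rceil$ and $\ell=d+7$. Section 3.1 defines connected chordal graphs $G_m$ with $n=\Theta(m^\ell)$ vertices, $O(n)$ edges and clique number $O(m)$. For large $m$, the clique number is at most $n^\varepsilon$, and $m^d>n^{1-\varepsilon}$.

**Theorem 1.** *Let $C,\delta>0$ be constants and let $m$ be sufficiently large. For every semidefinite relaxation $Q$ for $G_m$ of size at most $n^C$ and block order at most $n^{1-\varepsilon}$, there are weights $w\ge0$ with*
$$\mathrm{SDP}(w)\ge(1-\varepsilon)\,\mathrm{OPT}(w)>0\qquad\text{and}\qquad\mathrm{val}_Q(w)\le\delta\,\mathrm{OPT}(w).$$

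**Theorem 2.** *There is $c=c(k,\varepsilon)>0$ with the following property for sufficiently large $m$. If a semidefinite relaxation $Q$ for $G_m$ has block order at most $n^{1-\varepsilon}$ and satisfies $\mathrm{val}_Q(w)\ge\mathrm{SDP}(w)$ for all $w\ge0$, then its size is at least $2^{n^c}$.*

We first show that Model 1 on $G_m$ simulates level $\ell-1$ of the sum-of-squares hierarchy in $m$ variables. We then show that $(t,d)$-positive functions give lower bounds on the block order. Finally, we construct inequalities that hold at level $d+6$ and are violated by $(t,d)$-positive functions, for arbitrarily large $t$.

### 3.1 The construction of the graphs

Let $\Omega=\{\pm1\}^m$. Each vertex of $G_m$ is labelled by a map $u:\Omega\to[k]$.

- The *core* $C_0$ has one vertex for each map that depends on at most one coordinate. The constant maps are denoted by $1,\dots,k$.
- For each $\ell$-set $S\subseteq[m]$, the set $C_S$ has one vertex for each map that depends only on coordinates in $S$. Maps depending on at most one coordinate are represented by their core vertices. The other vertices are private to $C_S$.

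Two vertices are adjacent if they lie together in $C_0$ or in some $C_S$. The neighbourhood of a private vertex is a clique, and deleting all private vertices leaves a clique. Hence $G_m$ is chordal. The counts stated above follow from $|C_0|=O(m)$ and $|C_S|=k^{2^\ell}$.

Each $y\in\Omega$ defines a colouring $u\mapsto u(y)$, whose partition vector we call $x(y)$. Let $E_0$ be the set of edges $uu'$ such that $u(y)\ne u'(y)$ for all $y$.

Let $X\subseteq\Omega$ be an event determined by the coordinates in $S$. We write $X^{ij}$ for the vertex of $C_S$ that takes colour $i$ on $X$ and colour $j$ elsewhere. Assignments $\alpha\in\{\pm1\}^S$ are regarded as events and called *atoms*. For a function $h$ of the coordinates in $S$, define
$$\lambda_{S,h}(x)=\tfrac12\sum_{\alpha\in\{\pm1\}^S}h(\alpha)\,\bigl(x_{\alpha^{12},1}+x_{\alpha^{21},2}\bigr).$$
Then $\lambda_{S,h}(x(y))=h(y)$.

**Proposition 1.** *Let $Y$ be feasible for Model 1 on $G_m$ and zero on $E_0$, and let $x$ be its restriction to $E$. There is a pseudo-expectation of level $\ell-1$ on $\Omega$ such that $\tilde{\mathbb E}h=\lambda_{S,h}(x)$ for all $S$ and all functions $h$ of the coordinates in $S$ with $\deg h\le\ell-1$.*

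*Proof.* By the Schur complement, there are vectors $z_u$ and $z_*$ with
$$\langle z_u,z_{u'}\rangle=Y_{uu'},\qquad\langle z_u,z_*\rangle=1,\qquad|z_*|^2=k.$$
If $u_1,\dots,u_k$ are pairwise joined by edges of $E_0$, then $|\sum_iz_{u_i}-z_*|^2=k-2k+k=0$. Thus
$$z_{u_1}+\dots+z_{u_k}=z_*.\tag{1}$$

*Step 1: additivity within a clique.* We use the eigenspace argument familiar from colourings of powers of $K_k$; see [1]. Fix $S$ and $u\in C_S$. At every atom $\alpha$, independently order the $k-1$ colours other than $u(\alpha)$ at random. This gives vertices $u_2,\dots,u_k$ that satisfy (1) together with $u$. Averaging yields
$$z_u+(k-1)(Pz)_u=z_*,$$
where $P$ is the random walk that moves every coordinate $u(\alpha)$ to a random different colour.

So $u\mapsto z_u-z_*/k$ is an eigenfunction of $P$ with eigenvalue $-1/(k-1)$. The operator $P$ is a tensor power of a matrix with eigenvalue $1$ on constants and $-1/(k-1)$ on their orthogonal complement. Since $k\ge3$, the eigenfunction is a sum of functions of single coordinates. Hence there are vectors $g_\alpha(i)$ with
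$$z_u=\sum_\alpha g_\alpha(u(\alpha))\qquad(u\in C_S).$$

Put
$$v^{ij}_{S,X}=z_{X^{ij}}-z_j=\sum_{\alpha\subseteq X}\bigl(g_\alpha(i)-g_\alpha(j)\bigr).$$
These vectors are additive over disjoint events, and $v^{12}=-v^{21}=v^{13}-v^{23}$. Write $v=v^{12}$. The vector $v_\Omega=z_1-z_2$ does not depend on $S$, and $|v_\Omega|^2=2$.

*Step 2: orthogonality across cliques.* For events $X$ of $S$ and $X'$ of $S'$, we have
$$\begin{aligned}\langle v_{S,X},v_{S',X'}\rangle&=\langle v^{12}_{S,X},v^{13}_{S',X'}\rangle+\langle v^{21}_{S,X},v^{23}_{S',X'}\rangle\\&=Y_{X^{12},X'^{13}}+Y_{X^{21},X'^{23}}\ \ge\ 0.\end{aligned}\tag{2}$$
The omitted terms are entries of $Y$ on $E_0$. The last inequality uses $Y\ge0$ on non-edges.

For $i\in S\cap S'$, take $X=\{y_i=1\}$ and $X'=\{y_i=-1\}$. Both entries in (2) then belong to core edges in $E_0$, so the inner product is zero. By additivity and (2), it is also a sum of nonnegative inner products between atoms. Therefore
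$$\langle v_{S,\alpha},v_{S',\alpha'}\rangle=0\quad\text{if $\alpha$ and $\alpha'$ disagree on a common coordinate.}\tag{3}$$
This includes the case $S=S'$.

*Step 3: consistency.* The rest is the usual passage from vectors to moments. Let $X$ be an assignment to a set $T\subseteq S\cap S'$, and put $p=v_{S,X}$ and $p'=v_{S',X}$. Expand $v_\Omega$ into the atoms of $S$, and then into those of $S'$. By (3),
$$|p|^2=\langle p,v_\Omega\rangle=\langle p,p'\rangle.$$
The same holds for $|p'|^2$, so $p=p'$. Consequently $v_T=\sum_\alpha\chi_T(\alpha)v_{S,\alpha}$ does not depend on the choice of $S\supseteq T$.

Suppose that $T\cup\{i\}$ and $T'\cup\{i\}$ have size at most $\ell$. Choosing $S$ and $S'$ to contain them, we obtain from (3)
$$\langle v_{T\triangle\{i\}},v_{T'\triangle\{i\}}\rangle=\langle v_T,v_{T'}\rangle.$$
These moves connect any two pairs of sets of size at most $\ell-1$ that have the same symmetric difference. To see this, first remove common elements, then exchange misplaced elements two at a time, and finally transfer the remaining ones. No set exceeds size $\ell$ along the way.

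Hence $\tilde{\mathbb E}\chi_{T\triangle T'}=\frac12\langle v_T,v_{T'}\rangle$ is well defined for $|T|,|T'|\le\ell-1$. Its moment matrix is a Gram matrix, so it is a pseudo-expectation. Finally, (2) with $X'=\Omega$ gives $\tilde{\mathbb E}h=\lambda_{S,h}(x)$. ∎

**Lemma 1.** *Let $f$ be a sum of nonnegative functions on $\Omega$, each depending on at most four coordinates. Suppose that $\tilde{\mathbb E}f\ge\beta$ for every pseudo-expectation of level $d+6$. For every $\beta'<\beta$ there are weights $w\ge0$ with $w^Tx(y)=f(y)$ for all $y$ and $\mathrm{SDP}(w)\ge\beta'$.*

*Proof.* For each summand $h$, choose an $\ell$-set $S$ containing its coordinates. Let $\lambda$ be the sum of the forms $\lambda_{S,h}$, and define
$$w^Tx=\lambda(x)+L\sum_{e\in E_0}x_e.$$
Then $w\ge0$ and $w^Tx(y)=f(y)$ for every $L\ge0$.

Suppose that $\mathrm{SDP}(w)<\beta'$ for all $L$. As $L\to\infty$, the optimal matrices have a feasible limit point that vanishes on $E_0$ and satisfies $\lambda\le\beta'$. This contradicts Proposition 1. ∎

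### 3.2 A lower bound on the block order

We use the factorization theorem for conic lifts [15] in the following form.

**Lemma 2.** *Let $Q$ have blocks of orders $r_1,\dots,r_N$, and put $r_0=1$. Suppose that $\mathrm{val}_Q(w_\pi)\ge\theta$ for a family of weights $w_\pi$. Then*
$$w_\pi^Tx(y)-\theta=\sum_{b=0}^N\langle A_b(\pi),B_b(y)\rangle$$
*with positive semidefinite matrices $A_b(\pi),B_b(y)$ of order at most $r_b$.*

*Proof.* Replace $\mathcal A$ by the affine hull of the feasible pairs $(x,x')$. Restrict each $\Phi_b$ to the sum of its ranges over these pairs. The system is now strictly feasible. By conic duality, on $\mathcal A$ the function $w_\pi^Tx-\theta$ equals a nonnegative constant plus $\sum_{b\ge1}\langle A_b(\pi),\Phi_b(x,x')\rangle$, with $A_b(\pi)\succeq0$. Evaluate this identity at a fixed lift of each $x(y)$. ∎

For $y\in\{\pm1\}^{[M]\times[q]}$ and $\pi\in[q]^M$, let $y_\pi=(y_{i,\pi_i})_{i\in[M]}$. The next proof combines the low-degree approximation of Lee, Raghavendra and Steurer [20] with the decomposition into dense parts from [14,18]. The decomposition is applied to each block separately, so that the number of blocks is charged to $t$ and their order to $d$.

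**Proposition 2.** *Let $K\ge1$ and $q\ge2$. Let $f,D:\{\pm1\}^M\to[-K,K]$, where $D$ is $(t,d)$-positive and $\mathbb E[Df]\le-1$. Suppose that*
$$f(y_\pi)=\sum_b\langle A_b(\pi),B_b(y)\rangle\qquad\text{for all }\pi,y,$$
*with positive semidefinite factors whose orders are at most $r$ and sum to at most $R$. If $1024K^4R\le q^{t/(2d+2)}$, then*
$$r\ge\frac{q^{d+1/2}}{512K^4\tau^{d+1}},\qquad\text{where }\tau=O\bigl(MK^2\log(2KR)\bigr)$$
*with an absolute implied constant.*

*Proof.* Let $A(\pi)$ and $B(y)$ be the block diagonal matrices formed by the factors. Restrict each block to the range of $\mathbb E_\pi A_b(\pi)$ and apply a congruence, so that $\mathbb E_\pi A(\pi)=\mathrm{Id}$. Then $\operatorname{tr}B(y)=\mathbb E_\pi f(y_\pi)\le K$.

Next replace $A(\pi)$ by zero whenever its trace exceeds $2R$. At least half of the $\pi$ are unaffected, and now $\mathbb E_\pi A(\pi)\preceq\mathrm{Id}$.

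*Step 1: a square of low degree.* Put $\Lambda(y)=-\mathbb E_\pi[D(y_\pi)A(\pi)]$. Its eigenvalues lie in $[-K,K]$, and $\mathbb E_y\langle\Lambda,B\rangle\ge1/2$. So the positive part of its largest eigenvalue has mean at least $1/(2K)$. Put $\theta=1/(8K)$. The largest eigenvalue is then at least $2\theta$ with probability at least $1/(4K^2)$.

For $\Psi=(K\,\mathrm{Id}+\Lambda)^j$, it follows that
$$\mathbb E_y\operatorname{tr}\bigl[(\Lambda-\theta\,\mathrm{Id})\Psi^2\bigr]\ge\frac{\theta(K+2\theta)^{2j}}{4K^2}-R(K+\theta)^{2j+1}.$$
The right side is positive for some $j=O(K^2\log(2KR))$. The entries of $\Psi$ then have degree at most $\tau=Mj$. Scaling so that $\mathbb E_y\|\Psi\|_F^2=1$, we obtain
$$\theta\le-\sum_b\mathbb E_\pi\mathbb E_y\Bigl[D(y_\pi)\,\bigl\|A_b(\pi)^{1/2}\Psi_b(y)\bigr\|_F^2\Bigr].\tag{4}$$

*Step 2: the exceptional coordinates of a block.* Put $\gamma=q^{1/(2d+2)}$ and $\eta=1/(512K^4)$. Fix $b$, and define a measure on $[q]^M$ by
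$$\nu_b(W)=\mathbb E_\pi\bigl[\mathbf 1_W(\pi)\operatorname{tr}A_b(\pi)\bigr].$$
Its total mass is at most $r$.

Start with $W=[q]^M$. While $\nu_b(W)>\eta$, choose a largest $I\subseteq[M]$ for which some $a\in[q]^I$ satisfies
$$\nu_b(W')\ge(\gamma/q)^{|I|}\nu_b(W),\qquad\text{where }W'=W\cap\{\pi_I=a\}.$$
The empty set qualifies, so such an $I$ exists. Set $I_b(\pi)=I$ on $W'$, and remove $W'$ from $W$. On the final remainder, set $I_b(\pi)=\emptyset$.

Since $\nu_b(W')\le2Rq^{-|I|}$, we have $\gamma^{|I|}\le2R/\eta\le\gamma^t$, and so $|I|\le t$. By maximality of $I$, prescribing $d+1$ further coordinates retains at most a fraction $(\gamma/q)^{d+1}$ of $\nu_b(W')$.

Call $T\subseteq[M]\times[q]$ *high* for $(b,\pi)$ if $(i,\pi_i)\in T$ for more than $d$ indices $i\notin I_b(\pi)$. For $|T|\le\tau$, a union bound in each part $W'$ gives
$$\nu_b\{\pi:T\text{ is high for }(b,\pi)\}\le\eta+r(\tau\gamma/q)^{d+1}.\tag{5}$$

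*Step 3: the high monomials.* For each $(b,\pi)$, split $g=A_b(\pi)^{1/2}\Psi_b$ as $g^{\rm lo}+g^{\rm hi}$, where $g^{\rm hi}$ collects the high monomials. Write $\|g\|^2=\mathbb E_y\|g(y)\|_F^2$.

Fix the coordinates of $y$ not selected by $\pi$. The definition of $(t,d)$-positivity then applies to each entry of $g^{\rm lo}$, so $\mathbb E_y[D(y_\pi)\|g^{\rm lo}\|_F^2]\ge0$. Parseval's identity gives $\|g^{\rm lo}\|\le\|g\|$. Hence
$$-\mathbb E_y\bigl[D(y_\pi)\|g\|_F^2\bigr]\le K\,\|g^{\rm hi}\|\,\|g+g^{\rm lo}\|\le2K\|g^{\rm hi}\|\,\|g\|.$$

We have $\sum_b\mathbb E_\pi\|g\|^2\le1$. Also, by Parseval's identity,
$$\sum_b\mathbb E_\pi\|g^{\rm hi}\|^2\le\sum_{b,T}\|\widehat\Psi_b(T)\|_F^2\ \nu_b\{\pi:T\text{ is high for }(b,\pi)\},$$
and the squared norms on the right sum to one. Combining (4), (5) and the Cauchy–Schwarz inequality gives
$$2\eta=\frac{\theta^2}{4K^2}\le\eta+r(\tau\gamma/q)^{d+1}.$$
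This is the claimed bound. ∎

### 3.3 An unbounded gap

We start from the noisy cuts on graphs of large girth that underlie the Sherali–Adams gaps for max-cut [5,7]. We need them to remain nonnegative on squares that involve all the edge variables at once.

Let $H$ be a graph with vertex set $U$, and let $\xi\in\{\pm1\}^U$. Write $\xi_S=\prod_{i\in S}\xi_i$. For an edge set $A$, let $\partial A$ be its set of odd-degree vertices, and put $\sigma_A=\xi_{\partial A}$. Thus $\sigma_A$ is the product of the edge variables $\sigma_{ii'}=\xi_i\xi_{i'}$ over $A$.

**Lemma 3.** *Fix $\Delta$, $t$ and $\rho\in(-1,0)$. If $H$ is $\Delta$-regular and has sufficiently large girth, there is $D_0:\{\pm1\}^U\to\mathbb R$ such that:*

1. *$\mathbb ED_0=1$, and $\mathbb E[D_0\sigma_e]=\rho$ for every edge $e$;*
2. *$\mathbb E[D_0p^2]\ge0$ whenever $|I|\le t$ and $p\in\operatorname{span}\{\xi_S\sigma_A:S\subseteq I,\ |A|\le d\}$.*

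*Proof.* Put $s=t+4d$, and let $L\ge2d$ be large. Implied constants depend only on $\Delta,t,d,\rho$. The girth will exceed a sufficiently large multiple of $L$.

Call an edge set *short* if each of its components has at most $L$ edges. These components are trees, and each contains at least two vertices of odd degree. So a short $F$ with $|\partial F|\le s$ has at most $sL/2$ edges. By the girth assumption, such an $F$ is determined by $\partial F$. Define
$$D_0=\sum_{F\text{ short},\ |\partial F|\le s}\rho^{|F|}\sigma_F,\qquad\mathcal L(p)=\mathbb E[D_0p].$$
The first assertion is immediate.

Fix $I$. Let $T$ be the union of all edge sets $F$ with $\partial F\subseteq I$ and $|F|\le sL+2d$. There is at most one such $F$ for each subset of $I$, so $|T|=O(L)$. Let $U'$ consist of the vertices within distance $2d$ of $I\cup V(T)$, and let $N$ be the set of edges induced by $U'$. Then $|N|=O(L)$, so $(U',N)$ is a forest.

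*Step 1: edges outside $N$ factor out.* Let $S\subseteq I$ and $|A|\le2d$. Put $A_1=A\cap N$ and $A_2=A\setminus N$. We claim that
$$\mathcal L(\xi_S\sigma_A)=\rho^{|A_2|}\mathcal L(\xi_S\sigma_{A_1}).\tag{6}$$
If either side is nonzero, there is an $F$ with $\partial F=S$ such that $F\triangle A$ or $F\triangle A_1$ is short. In particular $F\subseteq T$, and $F\triangle A$ is the disjoint union of $F\triangle A_1$ and $A_2$.

Consider a component of $F\triangle A$ that contains an edge of $A_2$. It has a vertex at distance greater than $2d$ from $V(T)$, so it cannot reach $V(T)$ along edges of $A$. It therefore lies inside $A$ and has at most $2d\le L$ edges. Hence $F\triangle A$ is short if and only if $F\triangle A_1$ is short. This proves (6).

Now take $p$ as in the second assertion. In its expansion, replace the variables $\sigma_e$ with $e\notin N$ by independent random signs of mean $\rho$. By (6), this preserves $\mathcal L(p^2)$ in expectation. We may thus assume that only sets $A\subseteq N$ occur in $p$.

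*Step 2: comparison with a distribution.* Let $\mu$ be the distribution on $\{\pm1\}^{U'}$ proportional to $\prod_{e\in N}(1+\rho\sigma_e)$. Since $N$ is a forest, $\mathbb E_\mu\xi_R$ equals $\rho^{|F|}$ if $R=\partial F$ for some $F\subseteq N$, and equals zero otherwise.

Let $R=S\triangle\partial A$, where $S\subseteq I$, $A\subseteq N$ and $|A|\le2d$. There are two cases.

- If $R=\partial F$ for a short $F$, then $F\triangle A\subseteq T$. So $F\subseteq N$ and $\mathcal L(\xi_R)=\mathbb E_\mu\xi_R$.
- Otherwise $\mathcal L(\xi_R)=0$ and $|\mathbb E_\mu\xi_R|\le|\rho|^L$.

Write $p=\sum_Rc_R\xi_R$ with distinct sets $R$, scaled so that $\max|c_R|=1$. There are $n_0=O(L^d)$ terms, each with $|R|\le s$. By the two cases,
$$\mathcal L(p^2)\ge\mathbb E_\mu p^2-n_0^2|\rho|^L.\tag{7}$$

Choose $R$ maximizing $|c_R|(2n_0)^{|R|}$. Then $|c_R|\ge(2n_0)^{-s}$, and $|c_{R'}|\le|c_R|/(2n_0)$ for $R'\supsetneq R$. After any assignment to the variables outside $R$, the coefficient of $\xi_R$ has absolute value at least $|c_R|/2$. So some assignment to $R$ gives $|p|\ge|c_R|/2$.

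This assignment has conditional probability $\Omega(1)$, because at most $\Delta s$ factors of $\mu$ involve $R$. Thus $\mathbb E_\mu p^2=\Omega(L^{-2ds})$, and the right side of (7) is positive for large $L$. ∎

We now replace each $\xi_i$ by a parity of $d+1$ variables, a standard substitution in proof complexity. Each edge is checked by a chain of equations in at most four variables. This keeps the degrees in the upper and lower bounds within an additive constant of each other.

**Lemma 4.** *For every $t$ and every $0<\delta'<1/2$, there are $M$ and functions $f,D$ on $\{\pm1\}^M$ such that:*

1. *$f$ is a sum of nonnegative functions of at most four variables, and $\min f\le1/2$;*
2. *$\tilde{\mathbb E}f\ge\frac12(1-\varepsilon/2)$ for every pseudo-expectation of level $d+6$;*
3. *$D$ is $(t,d)$-positive, $\mathbb ED=1$ and $\mathbb E[Df]=\delta'$.*

*Proof.* Lubotzky, Phillips and Sarnak [21] construct, for every prime $\Delta-1\equiv1\pmod4$, $\Delta$-regular graphs of arbitrarily large girth whose least adjacency eigenvalue is at least $-2\sqrt{\Delta-1}$. Fix such a $\Delta$ with $2\sqrt{\Delta-1}\le\varepsilon\Delta/2$. Choose such a graph $H$ to which Lemma 3 applies with $2t+2d$ in place of $t$ and with $\rho=2\delta'-1$.

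Put $h=d+1$. The variables are $a_{i,j}$ for $i\in U$ and $j\in[h]$, and $\kappa_{e,j}$ for $e\in E(H)$ and $j\in[h-1]$. Set $\kappa_{e,0}=1$, $\kappa_{e,h}=-1$ and $\xi_i=\prod_ja_{i,j}$. For each edge $e=ii'$, consider the equations
$$\kappa_{e,j}=\kappa_{e,j-1}\,a_{i,j}\,a_{i',j}\qquad(j\in[h]).\tag{8}$$
Let $f$ be the number of violated equations divided by $|E(H)|$.

Let $\kappa(a)$ be the solution of the equations with $j<h$. At the point $(a,\kappa(a))$, the last equation of $e$ fails exactly when $\xi_i=\xi_{i'}$. Some cut contains at least half of the edges, which proves the first assertion.

For the second assertion, fix $e=ii'$ and put
$$Z_j=\kappa_{e,j}\prod_{j'\le j}a_{i',j'}\prod_{j'>j}a_{i,j'}.$$
Then $Z_0=\xi_i$ and $Z_h=-\xi_{i'}$. The function $(Z_{j-1}-Z_j)^2/4$ is the indicator that the $j$-th equation of (8) fails. On the cube,
$$(Z_0-Z_{j-1})^2+(Z_{j-1}-Z_j)^2-(Z_0-Z_j)^2=\tfrac12\bigl[(Z_0-Z_{j-1})(1-Z_{j-1}Z_j)\bigr]^2,$$
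and the bracket has degree at most $(d+2)+4$. Summing over $j$ and $e$ gives
$$\tilde{\mathbb E}f\ge\frac1{|E(H)|}\sum_{ii'\in E(H)}\frac{\tilde{\mathbb E}(\xi_i+\xi_{i'})^2}4\ge\frac12\Bigl(1-\frac{2\sqrt{\Delta-1}}\Delta\Bigr).$$
The last step is the eigenvalue bound, applied to the positive semidefinite matrix $(\tilde{\mathbb E}\,\xi_i\xi_{i'})$ with unit diagonal.

For the third assertion, define $D$ by
$$\mathbb E[D\varphi]=\mathbb E_a\bigl[D_0(\xi(a))\,\varphi(a,\kappa(a))\bigr]\qquad\text{for all }\varphi.$$
Then $\mathbb ED=1$ and $\mathbb E[Df]=(1+\rho)/2=\delta'$.

Let $I$ be a set of at most $t$ variables, and let $I_0$ be the set of at most $2t$ vertices that occur in their indices. Let $p$ be a combination of monomials $\chi_T$ with $|T\setminus I|\le d$.

Use the independent uniform coordinates $P_{i,j}=a_{i,1}\cdots a_{i,j}$ for $j\in[h]$, and put $P_{i,0}=1$. On the support of $D$,
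$$a_{i,j}=P_{i,j-1}P_{i,j},\qquad\kappa_{ii',j}=P_{i,j}P_{i',j}\ \ (j<h),\qquad\xi_i=P_{i,h}.$$
Each $\chi_T$ becomes a monomial $P_B\,\xi_S$ with $B\subseteq U\times[h-1]$. Grouping by $B$, we get
$$p=\sum_BP_B\,p_B(\xi),\qquad\mathbb E[Dp^2]=\sum_B\mathbb E[D_0\,p_B^2].$$
Fix a set $B$ that occurs. Let $I_B$ consist of $I_0$ and the vertices appearing in $B$. Then $|I_B|\le2t+2d$.

Consider a monomial $\chi_T=P_B\xi_S$ of $p$. Since $h>d$, there is a layer $j_0\in[h]$ such that $T\setminus I$ contains no variable $a_{i,j_0}$. For all $i$, substitute $P_{i,j}=1$ when $j<j_0$ and $P_{i,j}=\xi_i$ when $j\ge j_0$. Under this substitution:

- each variable of $T\setminus I$ becomes $1$ or an edge variable $\sigma_e$;
- each variable of $T\cap I$, and also $P_B$, becomes a monomial in $(\xi_i)_{i\in I_B}$.

It follows that $\xi_S=\xi_{S'}\sigma_A$ with $S'\subseteq I_B$ and $|A|\le d$. Lemma 3 now gives $\mathbb E[D_0p_B^2]\ge0$. ∎

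*Proof of Theorem 1.* We may assume $\delta<1$. Apply Lemma 4 with $\delta'=\delta/8$ and $t=\lceil(2d+2)(\ell C+1)\rceil$. The resulting $M$, $f$ and $D$ do not depend on $m$. Put $q=\lfloor m/M\rfloor$, and identify $[M]\times[q]$ with a subset of $[m]$.

For each $\pi\in[q]^M$, Lemma 1 gives weights $w_\pi\ge0$ with $w_\pi^Tx(y)=f(y_\pi)$ and
$$\tfrac14\le\tfrac12(1-\varepsilon)\le\mathrm{SDP}(w_\pi)\le\mathrm{OPT}(w_\pi)\le\tfrac12.$$
So every $w_\pi$ satisfies the first inequality of the theorem.

Suppose that none satisfies the second. Then $\mathrm{val}_Q(w_\pi)\ge\delta/4$ for all $\pi$. Fix the unused coordinates of $y$. Lemma 2 factors $f(y_\pi)-\delta/4$ with total order $R\le n^C+1=O(q^{\ell C})$.

Since $\mathbb E[D(f-\delta/4)]=-\delta/8$, Proposition 2 applies to $f-\delta/4$ and $8D/\delta$ for large $m$. Here $K=O(1)$ and $\tau=O(\log m)$. The block order is therefore
$$\Omega\bigl(m^{d+1/2}/(\log m)^{d+1}\bigr).$$
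For large $m$ this exceeds $m^d>n^{1-\varepsilon}$, a contradiction. ∎

**Corollary 1.** *Take Model 2 on any chordal extension of $G_m$ with cliques of size at most $n^{1-\varepsilon}$. Add all triangle and clique inequalities of the complete graph, and polynomially many further valid linear inequalities that do not depend on the weights. Over nonnegative weights, the worst ratio of the resulting bound to $\mathrm{SDP}(w)$ tends to zero as $m\to\infty$.*

*Proof.* The relaxation has polynomial size and block order at most $n^{1-\varepsilon}$. ∎

### 3.4 Relaxations without loss

For an exponential bound, we need $M$ and $K$ to be polynomial in $t$. We use two known facts about
$$h_0(\xi)=(\xi_1+\dots+\xi_{2d+1})^2-1$$
as a function on $\{\pm1\}^{2d+1}$. It is not a sum of squares of polynomials of degree at most $d$ (Laurent [19]). It is a sum of squares of polynomials of degree at most $d+1$ (Fawzi, Saunderson and Parrilo [12]).

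**Lemma 5.** *There are $\delta,c_1>0$, depending only on $d$, with the following property. For every odd $g\ge3$ there are functions $f,D$ of $(2d+1)g$ variables, bounded in absolute value by $g^{O_d(1)}$, such that:*

1. *$\deg f\le4$, and $\tilde{\mathbb E}f\ge-\delta/2$ for every pseudo-expectation of level $d+2$;*
2. *$D$ is $(\lfloor c_1g\rfloor,d)$-positive, and $\mathbb E[D(f+\delta)]\le-1$.*

*Proof.* The sums of squares of polynomials of degree at most $d$ on a cube form a closed cone. Separate $h_0$ from this cone, scale the separating function, and add the constant $1$. This gives $D_0$ and $\delta>0$ with
$$\mathbb E[D_0p^2]\ge\mathbb Ep^2\quad(\deg p\le d),\qquad\mathbb E[D_0(h_0+\delta)]\le-1.$$

Take variables $a_{i,j}$ for $i\in[2d+1]$ and $j\in[g]$. Put $\xi_i=\sum_ja_{i,j}$ and
$$f=h_0(\xi)+K_1\sum_i(\xi_i^2-1)^2.$$
By [12] and multilinear reduction, there is an identity of real polynomials
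$$h_0=\sum_jp_j^2+\sum_iq_i\,(\xi_i^2-1),\qquad\deg p_j\le d+1,\quad\deg q_i\le2d.$$
As a function of $a$, each $q_i$ has coefficients of total absolute value at most $C_1g^{2d}$, with $C_1$ depending only on $d$.

Let $\gamma_i=(\tilde{\mathbb E}(\xi_i^2-1)^2)^{1/2}$. A monomial $\chi$ of degree at most $2d$ is a product of two monomials of degree at most $d$. So the Cauchy–Schwarz inequality at level $d+2$ gives $|\tilde{\mathbb E}[(\xi_i^2-1)\chi]|\le\gamma_i$. Hence
$$\tilde{\mathbb E}f\ge\sum_i\bigl(K_1\gamma_i^2-C_1g^{2d}\gamma_i\bigr)\ge-\delta/2$$
for a suitable $K_1=O(g^{4d})$.

To define $D$, choose $\xi\in\{\pm1\}^{2d+1}$ uniformly. In each row $i$, choose a uniformly random *pivot* entry and give it the value $\xi_i$. Fill the other $g-1$ entries with a uniformly random string of sum zero.

The resulting $a$ is uniform on the arrays whose row sums are all $\pm1$. These form a fraction at least $g^{-(2d+1)}$ of the cube. Let $D$ be the density of this law multiplied by $D_0(\xi)$. Then $|D|\le g^{O_d(1)}$ and $\mathbb E[D(f+\delta)]\le-1$.

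Let $|I|\le t$, and let $p$ have degree at most $d$ in the variables outside $I$. Let $\Gamma$ be the event that no pivot lies in $I$, and write $\mathbb E'$ for expectation in the experiment above. Given $a$, each pivot is uniform among the $(g+1)/2$ majority entries of its row. So $\Gamma$ fails with conditional probability at most $\beta=2t/(g+1)$.

On $\Gamma$, fix the pivot positions and the non-pivot entries. Then $\xi$ is still uniform, and $p$ has degree at most $d$ in $\xi$. Therefore
$$\mathbb E[Dp^2]\ge\mathbb E'[p^2\mathbf 1_\Gamma]-\|D_0\|_\infty\,\mathbb E'[p^2\mathbf 1_{\Gamma^c}]\ge\bigl(1-\beta-\beta\|D_0\|_\infty\bigr)\,\mathbb E'p^2.$$
This is nonnegative when $t\le c_1g$ with $c_1=1/(2+2\|D_0\|_\infty)$. ∎

*Proof of Theorem 2.* Let $g$ be the largest odd integer not exceeding $m^{c_2}$, where $c_2>0$ is a small constant. Take $f$ and $D$ from Lemma 5. Put $M=(2d+1)g$ and $q=\lfloor m/M\rfloor$.

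For a large enough number $\beta$, the function $f+\beta$ is a sum of nonnegative functions of at most four variables. Lemma 1 gives weights $w_\pi\ge0$ with $w_\pi^Tx(y)=f(y_\pi)+\beta$ and
$$\mathrm{val}_Q(w_\pi)\ge\mathrm{SDP}(w_\pi)\ge\beta-\delta.$$
Thus Lemma 2 factors $f(y_\pi)+\delta$.

Suppose that $Q$ has size less than $2^g$. In Proposition 2, take $R=2^g$, $K=g^{O_d(1)}$ and $t=\lfloor c_1g\rfloor$. The hypothesis $1024K^4R\le q^{t/(2d+2)}$ holds for large $m$, and $\tau=g^{O_d(1)}$. The block order is then at least $m^{d+1/2}/g^{O_d(1)}$.

For small $c_2$, this exceeds $m^d>n^{1-\varepsilon}$, a contradiction. So the size is at least $2^g$, which is at least $2^{n^c}$ for $c=c_2/(2\ell)$ and large $m$. ∎

### 3.5 The sharpness of the bounds

The main restrictions in Theorems 1 and 2 are necessary.

1. Model 1 has block order $n$ and size $O(n^2)$, so $n^{1-\varepsilon}$ cannot be replaced by $n$.
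2. For $k=2$, Model 2 loses nothing [16].
3. A chordal graph with clique number $\omega$ has an exact linear formulation of size at most $nk^\omega$, given by consistent distributions on the colourings of its maximal cliques [2,24]. So the clique number in Theorem 1 cannot be $O(\log n)$, and on our graphs the size in Theorem 2 cannot be raised beyond $2^{O(m)}$.

## 4 A numerical example

The graphs $G_m$ are too large for computation, but the effect of the constraints on non-edges is visible on six vertices. Let $k=3$, and take the chordal graph with maximal cliques $\{1,2,3,4\}$, $\{1,2,5\}$ and $\{3,4,6\}$. Give weight $1$ to the four edges between $\{1,2\}$ and $\{3,4\}$, and weight $L\ge1$ to the other six. Then $\mathrm{OPT}=1$.

Set $Y_{uv}=1/6$ on the four light edges and $Y_{uv}=0$ on the heavy ones. On the large clique, $Y_C-\mathbf J/3$ has eigenvalues $0,\frac23,1,1$. On each triangle, it has eigenvalues $0,1,1$. So Model 2 has value at most $2/3$ for every $L$.

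In Model 1, suppose that the heavy entries vanish. Then (1) gives $z_5=z_*-z_1-z_2$ and $z_6=z_*-z_3-z_4$. Hence
$$0\le Y_{56}=Y_{13}+Y_{14}+Y_{23}+Y_{24}-1.$$
By compactness, the value of Model 1 tends to $1$ as $L\to\infty$. The sign constraint on the non-edge $\{5,6\}$ has enforced a new inequality inside the large clique.

Here one added clique inequality repairs Model 2. By Corollary 1, no polynomial number of inequalities fixed in advance does so on $G_m$.

## 5 Conclusion

Chordal decomposition preserves the integer formulations of M$k$P, but for $k\ge3$ it can lose an unbounded factor in the semidefinite bound. On the graphs constructed here, any relaxation of polynomial size that is fixed before the weights and avoids this loss must keep a block of nearly full order. These are worst-case statements, and the hard weights include large penalties. They are consistent with the good performance reported in [25], and they give no ratio for the complementary max-$k$-cut objective.

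Three questions remain. First, Theorem 1 gives only a superpolynomial size bound, and we do not know whether the exponential bound of Theorem 2 extends to constant-factor losses. Second, the clique number might be reducible to a power of $\log n$. Third, Proposition 1 relies on positive semidefiniteness, so it does not determine the cost of decomposing the linear edge formulation. The framework of approximate linear formulations [3] is a natural setting for that question.

## References

1. N. Alon, I. Dinur, E. Friedgut, B. Sudakov. Graph products, Fourier analysis and spectral techniques. *Geom. Funct. Anal.* 14 (2004).
2. D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28 (2018).
3. G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40 (2015).
4. S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63 (2016).
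5. M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC* (2009).
6. S. Chopra, M. R. Rao. The partition problem. *Math. Program.* 59 (1993).
7. W. Fernandez de la Vega, C. Kenyon-Mathieu. Linear programming relaxations of maxcut. *SODA* (2007).
8. J. H. Drew, C. R. Johnson. The completely positive and doubly nonnegative completion problems. *Linear Multilinear Algebra* 44 (1998).
9. A. Eisenblätter. The semidefinite relaxation of the $k$-partition polytope is strong. *IPCO* (2002).
10. Y. Faenza, G. Muñoz, S. Pokutta. New limits of treewidth-based tractability in optimization. arXiv:1807.02551.
11. H. Fawzi, P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.
12. H. Fawzi, J. Saunderson, P. A. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Program.* 160 (2016).
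13. A. Frieze, M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica* 18 (1997).
14. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45 (2016).
15. J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013).
16. R. Grone, C. R. Johnson, E. M. Sá, H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* 58 (1984).
17. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
18. P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC* (2017).
19. M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.* 28 (2003).
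20. J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC* (2015).
21. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica* 8 (1988).
22. N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
23. D. Song, P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
24. M. J. Wainwright, M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1 (2008).
25. G. Wang, H. Hijazi. Exploiting sparsity for the min $k$-partition problem. *Math. Program. Comput.* 12 (2020); arXiv:1709.00485.
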